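# When Does Learning-Rate Decay Remove the Iterate Bias of Federated Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp lower bound for Federated Averaging (FedAvg) is caused by iterate bias: on a non-quadratic objective, the mean of SGD drifts away from gradient descent. That bound is proved for a constant learning rate. We ask which part of the bias survives a learning-rate schedule.

First, we show that the bias essentially does not accumulate across rounds when the objective is a sum of convex functions of finitely many linear forms. This class contains generalized linear models on a finite dataset, and also the known hard instance. With a decaying learning rate, the communication term after $R$ rounds of $K$ steps improves from $K^{-1/3}R^{-2/3}$ to $\tilde O(\kappa K^{-1/2}R^{-1})$, where $\kappa$ depends only on the linear forms. Hence $\tilde O(\kappa^2M)$ rounds give a linear speedup with $M$ clients, however large $K$ is. Neither strong convexity nor third-order smoothness is used.

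Second, we prove a matching lower bound for every schedule with steps at most the inverse smoothness. It also shows that, on general smooth convex objectives, no such schedule lets FedAvg beat the better of minibatch SGD and single-client SGD.

Third, we determine for which norm regularizers a schedule can lift the "curse of primal averaging" uniformly in the regularization weight. They are exactly the polyhedral norms. No regularity of the norm is assumed.

## 1 Introduction

FedAvg runs SGD on $M$ clients and averages their models after every $K$ steps, for $R$ rounds. Suppose that the clients share a convex $L$-smooth objective, the gradient noise has variance $\sigma^2$, and the initial distance to a minimizer is at most $B$. The standard guarantee [4, 5] is

$$
O\left(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\min\left\{\frac{\sigma B}{\sqrt{KR}},\ \frac{L^{1/3}\sigma^{2/3}B^{4/3}}{K^{1/3}R^{2/3}}\right\}\right).\tag{1}
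$$

Yuan's dissertation [1, Chapter 2], based on [2], shows that (1) is sharp and traces its last term to *iterate bias*. We call this term the *communication term*. For large $K$ it equals the error of a single client, so additional clients do not help. The hard instance has a jump in curvature, and the remedy proposed in [1] is to assume third-order smoothness.

Chapter 4 of the dissertation, based on [3], describes a second obstacle, the *curse of primal averaging*. Averaging the outputs of local proximal steps destroys the structure that the regularizer created. The remedy there is to average dual states instead.

Both obstacles are studied with a constant learning rate, although learning rates are usually decayed in practice. This leads to our question:

*Is iterate bias a temporary displacement that a decaying learning rate undoes, or does it accumulate beyond repair?*

The answer depends on the directions in which the objective bends. It does not depend on how abruptly the curvature changes.

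### 1.1 Sharp Bounds for FedAvg under Learning-Rate Schedules

A *ridge sum* is a function $\sum_{a\in A}\varphi_a(\langle a,x\rangle)$, with $A$ a finite set of unit vectors and each $\varphi_a$ convex. We attach to $A$ a finite *path constant* $\kappa$.

Theorem 1 shows that a quadratically decaying learning rate reduces the communication term on ridge sums to $\tilde O(\kappa\sigma B/(\sqrt K R))$. The homogeneous hard instance of [1] is separable and has $\kappa=1$, so it is no longer hard once the learning rate decays.

Theorem 2 shows that this term is sharp, including its dependence on $\kappa$. The hard instance is a narrow wedge formed by two squared hinge losses. Noise across the wedge produces a steady drift along it, which later small steps cannot undo.

### 1.2 The Curse of Primal Averaging

Theorem 1 also covers local proximal SGD with polyhedral regularizers, including the Lasso. Theorem 3 proves the converse for every norm. Table 1 summarizes the results.

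**Table 1. The communication term for homogeneous clients.** Each entry is a lower bound up to constants. Those in the last column are attained up to a factor $\sqrt{\log(2R)}$. The first two rows assume $K\ge R\sigma^2/(LB)^2$ and steps at most $1/L$.

| Objective | Constant learning rate | Best schedule |
|---|---|---|
| Smooth and convex | $\sigma B/\sqrt{KR}$ [1] | $\sigma B/\sqrt{KR}$ (Theorem 2) |
| Ridge sum, $2\le\kappa\le\sqrt R$ | $\sigma B/\sqrt{KR}$ [1] | $\kappa\sigma B/(\sqrt KR)$ (Theorems 1, 2) |
| Linear plus $\ell_1$ norm | $\sigma B/\sqrt{KR}$ (Proposition 2) | $\sigma B/(\sqrt KR)$ (Theorem 1, Proposition 2) |
| Linear plus group Lasso or nuclear norm | $\sigma B/\sqrt{KR}$ (Theorem 3) | $\sigma B/\sqrt{KR}$ (Theorem 3) |

### 1.3 Additional Related Work

Woodworth et al. [6] show that, over all smooth convex objectives and up to logarithms, no algorithm beats the better of accelerated minibatch SGD and accelerated single-client SGD. Further gains therefore require structure. Known gains use quadratic objectives [5], third-order smoothness [1], second-order similarity of the clients [7], quasi-self-concordance [8], or the logistic loss on separable data [9].

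Under strong convexity, decaying learning rates are analyzed in [10, 11]. Mangold et al. [12] cancel the leading bias by extrapolation, assuming also higher-order smoothness. For composite problems, the methods of [3, 13, 14, 15] are designed to avoid averaging the outputs of local proximal steps on the regularizer. We analyze the plain averaging method.

Our upper bound borrows two ideas. The first is to use the distance to a convex set as a Lyapunov function. This comes from the Lipschitz theory of polyhedral Skorokhod maps [16, 17], and is related to the boundedness of successive projections [18, 19]. The second is to control a last iterate through geometrically shrinking epochs [20]. What we add is a random, client-dependent Lyapunov set that survives averaging.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. A bar denotes the average over clients. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a unit vector $a$, let $P_a=I-aa^\top$.

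## 2 Preliminaries

We minimize $\Phi=F+\psi$ over $\mathbb R^d$, where $F=\frac1M\sum_mF_m$ and $\psi$ is proper, closed and convex. All clients start at $x^0$, and $\|x^0-x^\star\|\le B$ for some minimizer $x^\star$. Let $T=KR$. Given a deterministic schedule $\eta_0,\dots,\eta_{T-1}>0$, client $m$ computes

$$
x_m^{t+1}=\operatorname{prox}_{\eta_t\psi}\big(x_m^t-\eta_t(\nabla F_m(x_m^t)+\xi_m^t)\big).\tag{2}
$$

Whenever $K$ divides $t+1$, all states are then replaced by their average. All our bounds concern the final model:

$$\mathrm{Err}=\mathbb E\,\Phi(\bar x^T)-\Phi(x^\star).$$

For $\psi=0$ this is FedAvg. In general it is Euclidean FedMiD [1, Section 4.2] with unit server learning rate, except that we omit the extra proximal step at the server. That step does nothing for a constraint, and for linear $\psi$ it would count $\psi$ twice.

**Definition 1 (Path constant).** For a finite nonempty set $A$ of unit vectors,

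$$
\kappa(A)=\sup\Big\{\sum_{k=1}^n\|y_k-y_{k-1}\|:\ n\ge1,\ \|y_0\|\le1,\ y_k=P_{a_k}y_{k-1},\ a_k\in A\Big\}.
$$

Clearly $\kappa(A)\ge1$, with equality for a single vector. It is always finite. Indeed, Güntürk and Thao [19] prove that for any finite family of subspaces of $\mathbb R^d$, every path of successive orthogonal projections has length at most a constant times $\|y_0\|$. The following explicit bounds are proved in Appendix A.

**Proposition 1.**

- (a) If $A=\{a,a'\}$ and $|\langle a,a'\rangle|=\varrho<1$, then $\kappa(A)\le1+\sqrt{(1+\varrho)/(1-\varrho)}$.
- (b) If $\sum_{a'\ne a}|\langle a,a'\rangle|\le\frac12$ for every $a\in A$, then $\kappa(A)\le\sqrt{6|A|}$.
- (c) If $A$ consists of normalized differences of coordinate vectors, then $\kappa(A)\le d^{3/2}/2$.

To obtain dimension-free bounds for separable problems, we split $\mathbb R^d$ into orthogonal blocks. Write $x_{[j]}$ for the component of $x$ in block $j$. Each block contains a finite nonempty set $A_j$ of unit vectors. Put $A=\bigcup_jA_j$ and $\kappa=\max_j\kappa(A_j)$. A single block is always allowed. Separable problems use one block per coordinate and have $\kappa=1$.

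**Assumption 1 (Ridge structure).** Each $F_m$ equals $G_m+H_m$, and the following hold.

- (a) $G_m(x)=\sum_{a\in A}\varphi_{m,a}(\langle a,x\rangle)$, where $\varphi_{m,a}$ is convex and $L_{m,a}$-smooth, and $\sum_{a\in A_j}L_{m,a}\le L$ for every $j$.
- (b) The remainder $H_m$ is convex and $L_0$-smooth, with $0\le L_0\le L$.
- (c) $\psi$ is a finite sum of terms of two kinds. The first kind is $\chi(\langle a,x\rangle)$, with $a\in A$ and $\chi:\mathbb R\to\mathbb R$ convex. The second is a finite maximum $\max_i(\langle g_i,x\rangle+\beta_i)$ restricted to a polyhedron, where all constraint normals and all differences $g_i-g_{i'}$ are multiples of members of $A$.

For example, a generalized linear model $\frac1n\sum_i\ell_i(\langle v_i,x\rangle)$ with convex $1$-smooth losses satisfies (a) with $L=\frac1n\sum_i\|v_i\|^2$, and has $L_0=0$. Part (c) covers the Lasso, the elastic net, total variation, monotonicity constraints, and, for a suitable $A$, any polyhedral function.

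**Assumption 2 (Noise and heterogeneity).** Given the past, $\xi_1^t,\dots,\xi_M^t$ are independent and have mean zero. For every $m,t,j$ and $x$,

$$
\mathbb E\big[\exp(\|\xi^t_{m,[j]}\|^2/\sigma_j^2)\mid\text{past}\big]\le \exp(1),\qquad\|(\nabla F_m(x)-\nabla F(x))_{[j]}\|\le\zeta_j,
$$

where $\sum_j\sigma_j^2\le\sigma^2$ and $\sum_j\zeta_j^2\le\zeta^2$. If $\sigma_j=0$, block $j$ is noiseless.

By Jensen's inequality, the noise has conditional variance at most $\sigma^2$.

## 3 Theoretical Results and Discussions

### 3.1 Upper Bound under Learning-Rate Decay

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let

$$\nu^2=\kappa^2\left(\frac{\sigma^2\log(2R)}K+\zeta^2\right).$$

For a suitable $\eta\le1/(2L)$, the schedule $\eta_t=\eta(1-t/T)^2$ gives

$$
\mathrm{Err}\lesssim\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{\nu B}R+\frac{L_0^{1/3}\nu^{2/3}B^{4/3}}{R^{2/3}}.\tag{3}
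$$

The first two terms are those of fully synchronized SGD. The third is the whole cost of infrequent communication for the ridge part and the regularizer. It depends neither on $L$ nor on the size of $\psi$. The fourth is the familiar FedAvg term, which is now paid only for the remainder.

For homogeneous ridge sums ($L_0=\zeta=0$), the second term dominates once

$$R\ge\kappa^2M\log(2R)\qquad\text{and}\qquad KR\ge M(LB/\sigma)^2.$$

Thus the number of rounds needed for a linear speedup does not grow with $K$.

The earlier bounds for general convex objectives lack this property. The communication term is of order $R^{-2}$ for accelerated minibatch SGD. It is of order $K^{-1/3}R^{-4/3}$ for the accelerated method FedAc under third-order smoothness [1, Chapter 3]. For fixed $R$, both decay more slowly in $K$ than the statistical term.

### 3.2 Lower Bound for Arbitrary Schedules

**Theorem 2.** Let $L,\sigma,B>0$ and $\kappa\ge2$, and fix any schedule with $\eta_t\le1/L$. There is a homogeneous problem on $\mathbb R^2$ with additive Gaussian noise, $\psi=0$, $L_0=0$ and path constant at most $\kappa$, satisfying Assumptions 1 and 2, on which for every $M$

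$$
\mathrm{Err}\gtrsim\frac{LB^2}{KR}+\min\left\{\frac{\kappa\sigma B}{\sqrt KR},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{LB^2}R\right\}.\tag{4}
$$

If $K\ge2$ and the learning rate is constant within each round, the same statement holds with $LB^2/R$ replaced by

$$\min\left\{LB^2,\ \frac{L^{1/3}\sigma^{2/3}B^{4/3}}{K^{1/3}R^{2/3}}\right\}.$$

For $\kappa\le\sqrt R$ and $K\ge(\kappa\sigma/LB)^2$, this matches the third term of (3) up to $\sqrt{\log(2R)}$. For large $K$ and $M$, a linear speedup on ridge sums therefore takes $\tilde\Theta(\kappa^2M)$ rounds.

For $\kappa\ge\sqrt R$, the minimum in (4) is the communication term of the better of single-client SGD and minibatch SGD. The second statement then shows that the communication term in (1) survives any round-by-round choice of learning rates.

### 3.3 Which Regularizers Are Cursed?

For the Lasso, decay is necessary, and the third term of (3) is sharp in both $\sigma$ and $\zeta$.

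**Proposition 2.** Let $M$ be even and $\nu_0=\max\{\sigma/\sqrt K,\zeta\}$. For every schedule there is a one-dimensional problem with linear $F_m$ and $\psi=\lambda|\cdot|$, satisfying Assumption 2, on which $\mathrm{Err}\ge\nu_0B/(16R)$. For every constant schedule there is one on which $\mathrm{Err}\ge\nu_0B/(16\sqrt R)$.

The proof is in Appendix A. For non-polyhedral norms, decay does not suffice.

**Theorem 3.** Let $N$ be any non-polyhedral norm on $\mathbb R^d$. There are a constant $c_N>0$ and arbitrarily large numbers $T_0$ with the following property. For any $\sigma,B>0$, there is a homogeneous problem with linear $F$, $\psi=\lambda N$ and i.i.d. noise of norm $\sigma$, on which

$$\mathrm{Err}\ge c_N\frac{\sigma B}{\sqrt{T_0}}$$

simultaneously for all $M$, all $K,R$ with $KR\le T_0$, and all schedules.

For the group Lasso with a group of size at least two, and for the nuclear norm on matrices larger than $1\times1$, every $T_0\ge1$ works and $c_N$ is absolute.

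Together, Theorems 1 and 3 give a dichotomy. Fix $K$, take $M\ge R$, and consider the worst homogeneous linear loss and weight $\lambda$.

- For a polyhedral norm, the best schedule has error $O(\sqrt{\log R}/R)$.
- For any other norm, it has error $\Omega(1/\sqrt R)$ for infinitely many $R$.

No intermediate exponent occurs. Federated dual averaging attains $O(\sigma B/\sqrt{MKR})$ on linear losses [1, Section 4.3], so Theorem 3 also separates it from primal averaging by a factor $\sqrt M$.

**Remark (Scope).** The path constant can be large when ridge directions are nearly dependent, and Theorem 2 shows that this cost is real. The weight $\lambda$ in Theorem 3 grows with $T_0$, so that theorem concerns guarantees that are uniform in $\lambda$, as (3) is. We do not treat server learning rates other than one.

## 4 Proof of Theorem 1

### 4.1 Proof Overview

**Step 1: a dead zone.** We construct a bounded convex set that neither ridge gradient steps nor proximal steps can push an error out of.

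**Step 2: tracking the noiseless trajectory.** We measure the error by its distance to this set. The noise of an individual client only sets the size of the set. Only the averaged noise and the remainder $H_m$ increase the distance.

**Step 3: decaying the learning rate.** We apply Step 2 on shrinking epochs, along which the dead zone shrinks too.

### 4.2 Details of Step 1: The Dead Zone

Let $\mathcal K_j$ be the closed convex hull of all points reachable from $0$ by the maps $\pi\mapsto P_a\pi+ta$, with $a\in A_j$ and $|t|\le1$. It contains $0$ and is invariant under these maps.

If $\pi$ is reached using $(a_1,t_1),\dots,(a_n,t_n)$, then for every $y$

$$
\langle y,\pi\rangle=\sum_kt_k\langle a_k,P_{a_{k+1}}\cdots P_{a_n}y\rangle\le\kappa\|y\|.
$$

The inequality holds because the absolute values of the inner products are the step lengths of a projection path from $y$. So $\mathcal K_j$ lies in the ball of radius $\kappa$.

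For a vector $b$ of nonnegative widths, define

$$D(b)=\sum_jb_j\mathcal K_j,\qquad V(e,b)=\operatorname{dist}(e,D(b))^2.$$

The set $D(b)$ lies in the ball of radius $\kappa\|b\|$. The function $V$ is nonincreasing in each $b_j$. It is jointly convex in $(e,b)$, because $\{(\pi,b):\pi\in D(b)\}$ is convex.

**Lemma 1.** Suppose $\|w_{[j]}\|\le b_j$ for all $j$. Let $U$ be either $\mathrm{id}-\eta\nabla G_m$ with $\eta\le1/L$, or $\operatorname{prox}_{\eta\psi}$. Then for all $p,q$,

$$V(U(p)-U(q)+w,b)\le V(p-q+w,b).$$

*Proof.* Consider first the gradient step. Both $V$ and $U$ split over blocks, so we work in block $j$. Put $e=p-q+w$. Secant slopes of $\varphi'_{m,a}$ give numbers $\lambda_a\ge0$ with $\sum_a\lambda_a\le1$ such that

$$
U(p)-U(q)+w=\Big(1-\sum_a\lambda_a\Big)e+\sum_a\lambda_a\big(P_ae+\langle a,w\rangle a\big).
$$

Each map $e\mapsto P_ae+\langle a,w\rangle a$ is nonexpansive and preserves $b_j\mathcal K_j$. Hence it does not increase the distance to that set. Convexity of $V$ gives the claim.

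For the proximal step, put $x=U(p)$, $z=U(q)$ and $e=x-z+w$. Let $\pi$ be the projection of $e$ onto $D(b)$, and let $n=e-\pi$. We claim that

$$
\langle a,n\rangle>0\ \Longrightarrow\ \langle a,x-z\rangle>0\qquad\text{for all }a\in\pm A.\tag{5}
$$

Let $a\in\pm A_j$ with $\langle a,n\rangle>0$. The point $\pi+(b_j-\langle a,\pi\rangle)a$ lies in $D(b)$, and $n$ is normal to $D(b)$ at $\pi$. Hence $\langle a,\pi\rangle\ge b_j\ge\langle a,w\rangle$. Since $x-z=n+\pi-w$, this proves (5).

Now $u=p-x\in\eta\,\partial\psi(x)$ and $v=q-z\in\eta\,\partial\psi(z)$. We show that $\langle u-v,n\rangle\ge0$. The subdifferential sum rule holds for finite-valued and polyhedral terms, so it suffices to check each kind of contribution.

- For a term $\chi(\langle a,\cdot\rangle)$, combine (5) with the monotonicity of $\partial\chi$.
- If the slope $g_i$ is active at $x$ and $g_{i'}$ is active at $z$, then $\langle g_{i'}-g_i,x-z\rangle\le0$. By (5), $\langle g_i-g_{i'},n\rangle\ge0$.
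- An outer constraint normal $a$ active at $x$ has $\langle a,x-z\rangle\ge0$, so $\langle a,n\rangle\ge0$. One active at $z$ likewise has $\langle a,n\rangle\le0$.

The gradient of $V(\cdot,b)$ at $e$ is $2n$. By convexity, $V(e+u-v,b)\ge V(e,b)$. Finally, $e+u-v=p-q+w$. ∎

### 4.3 Details of Step 2: Tracking the Noiseless Trajectory

The *noiseless trajectory* follows $z^{t+1}=\operatorname{prox}_{\eta_t\psi}(z^t-\eta_t\nabla F(z^t))$.

**Lemma 2 (Accumulated iterate bias).** Let $s<s+n\le T$ be multiples of $K$, and suppose $\eta_t\le h\le1/(2L)$ for $s\le t<s+n$. Start the noiseless trajectory at $z^s=\bar x^s$. Then

$$
\mathbb E\|\bar x^{s+n}-z^{s+n}\|^2\lesssim(1+L_0hn)\,h^2K^2\nu^2+\frac{nh^2\sigma^2}M.
$$

For homogeneous ridge sums and large $M$, the deviation after $R$ rounds is thus $O(\kappa h\sigma\sqrt{K\log(2R)})$. By comparison, the bound of [1] for a single round is $h\sigma\sqrt K$.

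*Proof.* Set $w_m^t=0$ at the start of each round. Within a round, let

$$
w_m^{t+1}=w_m^t+\eta_t\big(\xi_m^t-\bar\xi^t+\nabla F_m(z^t)-\nabla F(z^t)\big),\qquad e_m^t=x_m^t-z^t+w_m^t.
$$

The widths start at $b_m^s=0$ and follow

$$b_{m,j}^{t+1}=\max\{b_{m,j}^t,\ \|w^{t+1}_{m,[j]}\|\}.$$

At each synchronization, we replace the widths by their average over clients.

Since $\sum_mw_m^t=0$, synchronization also replaces each $e_m^t$ by the average. By joint convexity, it does not increase the potential $\frac1M\sum_mV(e_m^t,b_m^t)$.

*One local step.* We drop the indices $m$ and $t$. Put $g=\nabla G_m(x)-\nabla G_m(z)$ and $g'=\nabla H_m(x)-\nabla H_m(z)$. Apply Lemma 1 to the proximal step with $w^{t+1}$ and $b^{t+1}$, and then use $b^{t+1}\ge b$. This gives

$$V(e^{t+1},b^{t+1})\le V(e-\eta g-\eta g'-\eta\bar\xi,\ b).$$

The function $V(\cdot,b)$ is convex and $2$-smooth. So the conditional expectation of the right side is at most

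$$\tfrac12V(e-2\eta g,b)+\tfrac12V(e-2\eta g',b)+\eta^2\sigma^2/M.$$

By Lemma 1, $V(e-2\eta g,b)\le V(e,b)$.

If $L_0=0$, then $g'=0$. Otherwise, let $\pi$ be the projection of $e$ onto $D(b)$. Cocoercivity gives $\langle g',x-z\rangle\ge\|g'\|^2/L_0$. Since $2\eta\le1/L_0$,

$$
\begin{aligned}
V(e-2\eta g',b)&\le\|e-\pi-2\eta g'\|^2\\
&\le V(e,b)-\frac{2\eta}{L_0}\|g'\|^2+4\eta\|g'\|\,\|w-\pi\|\\
&\le V(e,b)+2\eta L_0\|w-\pi\|^2.
\end{aligned}
$$

As $\|w-\pi\|\le2\kappa\|b\|$, each step increases $\mathbb EV(e,b)$ by at most

$$4hL_0\kappa^2\,\mathbb E\|b\|^2+h^2\sigma^2/M.\tag{6}$$

*The widths.* Fix a block $j$. If $\sigma_j=0$, then $b_{m,j}^t\le hK\zeta_j$ always, so assume $\sigma_j>0$.

Pinelis's inequality [21, Theorem 3.1] states the following for a Euclidean martingale with differences $d_k$. If $\mathbb E[\exp(\lambda\|d_k\|)-\lambda\|d_k\|\mid\text{past}]\le c_k$ for constants $c_k$, then its maximal norm reaches $y$ with probability at most $2\exp(-\lambda y)\prod_kc_k$.

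For the differences $\eta_t\xi^t_{m,[j]}$, we may take $c_k=\exp(\lambda^2h^2\sigma_j^2)$. This follows from Assumption 2 and Jensen's inequality, using $\exp(u)-u\le\exp(u^2)$ when $\lambda h\sigma_j\le1$ and Young's inequality otherwise.

Let $Z_m$ be the largest norm of a partial sum of these differences within one round. Optimizing $\lambda$ gives

$$
\Pr(Z_m\ge y)\le2\exp\Big(-\frac{y^2}{4h^2K\sigma_j^2}\Big),\qquad\text{so}\qquad\mathbb E\exp\Big(\frac{Z_m^2}{8h^2K\sigma_j^2}\Big)\le3.
$$

Throughout that round, $\|w_{m,[j]}\|\le W_m:=hK\zeta_j+Z_m+\bar Z$. Define the convex nondecreasing function

$$\phi(y)=\exp\Big(\frac{(y-hK\zeta_j)_+^2}{32h^2K\sigma_j^2}\Big).$$

By Jensen's inequality, $\mathbb E\phi(W_m)\le3$. During a round, $\phi(b_{m,j})$ increases by at most $\phi(W_m)$. Averaging does not increase its mean over clients. Hence $\mathbb E\phi(b^t_{m,j})\le1+3R$ at all times. Taking logarithms, applying Jensen's inequality again, and summing over $j$ yields

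$$\kappa^2\,\mathbb E\|b_m^t\|^2\lesssim h^2K^2\nu^2.\tag{7}$$

After the synchronization at time $s+n$, we have $e=\bar x-z$, and therefore $\|\bar x-z\|^2\le2V(e,b)+2\kappa^2\|b\|^2$. The potential starts at zero, so (6) and (7) prove the lemma. ∎

### 4.4 Details of Step 3: Finishing the Proof

The function $F$ is convex and $2L$-smooth. If $h\le1/(2L)$ and $x^+=\operatorname{prox}_{h\psi}(x-h(\nabla F(x)+\varepsilon))$, the standard three-point inequality gives, for all $u\in\operatorname{dom}\psi$,

$$
\Phi(x^+)-\Phi(u)\le\frac{\|x-u\|^2-\|x^+-u\|^2}{2h}-\langle\varepsilon,x^+-u\rangle.\tag{8}
$$

With $\varepsilon=0$, it shows that noiseless steps do not increase $\Phi$. Summing it then shows that a noiseless run from $x$ with total step size $\tau$ ends at a point $z$ with

$$\Phi(z)\le\Phi(u)+\frac{\|x-u\|^2}{2\tau}.\tag{9}$$

We now define the epochs. Let $n_0=T$. Set $n_{i+1}=K\lfloor n_i/(2K)\rfloor$ while $n_i\ge2K$. Once $n_i=K$, continue with $n_{i+1}=\lfloor n_i/2\rfloor$ until $n_I=1$ and $n_{I+1}=0$.

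Epoch $i$ consists of the steps $T-n_i\le t<T-n_{i+1}$. Its largest step is $h_i=\eta(n_i/T)^2$, and its total step size is $\tau_i\ge n_ih_i/8$. For $i<I$ we have $n_i/3\le n_{i+1}\le n_i/2$, so $\tau_{i+1}\gtrsim n_ih_i$.

Fix a client. For $i<I$, let $z_i$ be the endpoint of the noiseless run over epoch $i$, started at the client's state. Let $\Delta_i$ be the expected squared distance between $z_i$ and the client's state at the end of that epoch.

Apply (9) with $u=x^\star$ in epoch $0$, and with $u=z_{i-1}$ in each later epoch $i<I$. For the single last step, apply (8) and Young's inequality with $u=z_{I-1}$, or with $u=x^\star$ if $I=0$. The client's final state before averaging then satisfies

$$
\mathbb E\Phi(x_m^T)-\Phi(x^\star)\le\frac{B^2}{2\tau_0}+\sum_{i<I}\frac{\Delta_i}{2\tau_{i+1}}+\frac{h_I(\sigma^2+\zeta^2)}2.\tag{10}
$$

If $n_i\ge2K$, Lemma 2 gives

$$\frac{\Delta_i}{\tau_{i+1}}\lesssim\frac{h_iK^2\nu^2}{n_i}+L_0h_i^2K^2\nu^2+\frac{h_i\sigma^2}M.$$

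All three terms decrease geometrically in $i$, since $h_i/n_i=\eta n_i/T^2$.

If $n_i\le K$, the epoch lies inside the last round. Let $u_t$ be the root mean square distance from the client to the noiseless run. Nonexpansiveness gives $u_{t+1}\le(u_t^2+h_i^2\sigma^2)^{1/2}+h_i\zeta$. Thus $\sqrt{\Delta_i}\le h_i(\sigma\sqrt{n_i}+\zeta n_i)$, and $\Delta_i/\tau_{i+1}\lesssim h_iK\nu^2$. These terms, together with the last term of (10), sum to $O(\eta K\nu^2/R^2)$.

By convexity of $\Phi$, we conclude that

$$\mathrm{Err}\lesssim\frac{B^2}{\eta KR}+\frac{\eta\sigma^2}M+\frac{\eta K\nu^2}R+L_0\eta^2K^2\nu^2.$$

The bound (3) follows by choosing

$$\eta=\min\left\{\frac1{2L},\ \frac{B\sqrt M}{\sigma\sqrt{KR}},\ \frac B{K\nu},\ \frac{B^{2/3}}{K(L_0R\nu^2)^{1/3}}\right\}.\qquad∎$$

**Remark.** For homogeneous clients and any convex $\psi$, nonexpansiveness and Jensen's inequality give $\Delta_i\le n_ih_i^2\sigma^2$ without any ridge structure. Then (10) gives the single-client rate $O(LB^2/(KR)+\sigma B/\sqrt{KR})$. This matches the first and last rows of Table 1.

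## 5 Proof of Theorem 2

Let $\tau=\sum_t\eta_t$ and $\Gamma=\tau/R$. We use one instance that is hard when $\tau$ is small and another that is hard when $\tau$ is large. In both, the coordinates are $(x,y)$, and the gradient noise is $\mathcal N(0,\sigma^2/4)$ in the $y$ coordinate only. This satisfies Assumption 2.

**The flat instance.** Take $F=\mu x^2/2$ with $\mu=\min\{L,1/(2\tau)\}$, starting at $(B,0)$. The final $x$ coordinate is at least $B(1-\mu\tau)\ge B/2$. Hence

$$\mathrm{Err}\gtrsim\min\{LB^2,\ B^2/\tau\}.\tag{11}$$

Since $\tau\le KR/L$, this gives the first term of (4).

**The wedge instance.** Call a step *mature* if the earlier steps of its round have total size at least $\Gamma/8$.

**Lemma 3.** Suppose $\tau\ge4/L$, and suppose the mature steps have total size at least $\tau/6$. Then there is an instance as in Theorem 2, initialized at its minimizer, with

$$\mathrm{Err}\gtrsim\frac{\sigma^2}{KR^2}\min\{\kappa^2\tau,\ R\tau,\ L\tau^2\}.\tag{12}$$

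*Proof.* Set

$$
\ell=\min\Big\{\frac L4,\frac1\Gamma\Big\},\quad\theta=\max\Big\{\frac2\kappa,\frac1{\sqrt{\ell\tau}}\Big\},\quad s=\frac{\sigma\Gamma}{32\sqrt K},\quad\rho=\frac s\theta,\quad\beta=\frac\rho{36\tau}.
$$

Then $\theta\le1$ and $\ell\theta^2\tau\ge1$. Define

$$F(x,y)=\frac\ell2(y-\theta x)_+^2+\frac\ell2(-y-\theta x)_+^2+\beta x.$$

The two ridge smoothness constants sum to $2\ell(1+\theta^2)\le L$. Proposition 1(a), with $\varrho=(1-\theta^2)/(1+\theta^2)$, bounds the path constant by $1+1/\theta\le\kappa$. The minimizer is $(-\beta/(2\ell\theta^2),0)$, whose first coordinate is at least $-\beta\tau/2$.

*At a mature step $t$, every client has $\mathbb E|y^t|\ge s$.* The derivative $\partial_yF$ is odd, nondecreasing and $2\ell$-Lipschitz in $y$. Hence $|y-\eta\,\partial_yF|\ge(1-2\ell\eta)|y|$.

Take the shortest run of steps just before $t$ with total size at least $\Gamma/8$. It lies within the round. On this run, consider the Gaussian process $Z^{k+1}=(1-2\ell\eta_k)Z^k-\eta_k\xi^k$, started at zero.

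For a centered Gaussian $\xi$, the variable $|u+\xi|$ is stochastically increasing in $|u|$. By induction, $|y^t|$ therefore stochastically dominates $|Z^t|$.

The steps of the run after its first have total size below $\Gamma/8$. So each noise term in $Z^t$ is damped by a factor of at least $1-\ell\Gamma/4\ge3/4$. The run has at most $K$ steps, so $\sum_k\eta_k^2\ge\Gamma^2/(64K)$. Consequently,

$$\mathbb E|y^t|\ge\sqrt{\frac2\pi}\cdot\frac{3\sigma\Gamma}{64\sqrt K}\ge s.$$

*This spread pushes the iterates along the wedge.* All clients have the same law, so $X_t=\mathbb Ex_m^t$ is unchanged by averaging. We have $(y-\theta x)_++(-y-\theta x)_+\ge(|y|-\theta x)_+$. By Jensen's inequality,

$$X_{t+1}\ge X_t-\eta_t\beta+\eta_t\ell\theta\,\big(\mathbb E|y^t|-\theta X_t\big)_+.$$

If $X_t\ge\rho/2$ at some time, then $X_T\ge\rho/2-\beta\tau\ge\rho/24$. Otherwise, the last term is at least $\eta_t\ell\theta s/2$ at every mature step, and

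$$X_T\ge-\frac32\beta\tau+\frac{\ell\theta^2\tau}{12}\rho\ge\frac\rho{24}.$$

Since $F(x,y)\ge\beta x$ and $\min F\le0$, we obtain $\mathrm{Err}\ge\rho^2/(864\tau)$. Substituting the parameters gives (12). ∎

*Proof of Theorem 2.* Consider first an arbitrary schedule. If $\tau\le4R/L$, then (11) gives $\mathrm{Err}\gtrsim LB^2/R$.

Otherwise, every step is at most $\Gamma/4$. The immature steps of a round then total at most $3\Gamma/8$, so Lemma 3 applies. Also $L\tau^2\ge R\tau$, so the last entry of the minimum in (12) can be dropped. The larger of (11) and (12) is at least their geometric mean, which gives (4).

Now suppose $K\ge2$ and the step is constant within rounds. If $\tau<4/L$, then (11) gives $\mathrm{Err}\gtrsim LB^2$.

Otherwise, the rounds of total size at least $\Gamma/2$ carry at least half of $\tau$. In each of them, the last $\lfloor K/2\rfloor\ge K/3$ steps are mature, so Lemma 3 applies again. Balancing $B^2/\tau$ against the three entries of (12) gives, respectively,

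$$\frac{\kappa\sigma B}{\sqrt KR},\qquad\frac{\sigma B}{\sqrt{KR}},\qquad\frac{L^{1/3}\sigma^{2/3}B^{4/3}}{K^{1/3}R^{2/3}}.\qquad∎$$

## 6 Proof of Theorem 3

We show that every non-polyhedral norm behaves like a narrow wedge at suitable scales.

Rescale $N$ so that $\mu\|x\|\le N(x)\le\|x\|$ for some $\mu\in(0,1]$. Let $C$ be the dual unit ball, so that $N(x)=\max_{v\in C}\langle x,v\rangle$. Let $\Pi$ be the Euclidean projection onto $C$. Put $\gamma=\mu^2/(12000\,d^{3/2})$.

**Lemma 4.** If $C$ is not a polytope, then there are arbitrarily small $\theta>0$ with the following property. There exist $r\in(0,1]$, a unit vector $e$, and a mean-zero random vector $\omega\perp e$ with $\|\omega\|=r$, such that

$$
\langle e,y\rangle\le N(e)+\frac{\gamma r}\theta\quad\Longrightarrow\quad\mathbb E\big[N(e)-\langle e,\Pi(y+\omega)\rangle\big]\ge\gamma\theta r.\tag{13}
$$

If $C$ is the unit disk, every sufficiently small $\theta$ has this property.

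### 6.1 From Lemma 4 to Theorem 3

Let $T_0=\theta^{-2}$, and choose $c\in C$ with $\langle e,c\rangle=N(e)$. Set

$$\lambda=\frac\sigma r,\qquad\beta=\frac{\gamma\sigma\theta}2,\qquad\alpha=\frac\beta{\lambda N(e)}\in(0,1).$$

Take $\psi=\lambda N$ and $F(x)=-\lambda(1-\alpha)\langle c,x\rangle$, with noise $\xi=-\lambda\omega$ and initial point $x^0=Be$. Then

$$\Phi(x)\ge\lambda\alpha N(x)\ge\mu\beta\|x\|,\tag{14}$$

so $x^\star=0$.

By Moreau's identity, $\operatorname{prox}_{\eta\psi}(p)=p-\eta\lambda\,\Pi(p/(\eta\lambda))$. With $y=x/(\eta\lambda)+(1-\alpha)c$, a local step therefore satisfies

$$\langle e,x^+\rangle=\langle e,x\rangle-\eta\beta+\eta\lambda\big(N(e)-\langle e,\Pi(y+\omega)\rangle\big).$$

Define $Y_m^t=\langle e,x_m^t\rangle+\beta\sum_{k<t}\eta_k$. This quantity starts at $B$, never decreases in a local step, and is averaged at synchronization. In particular it is positive.

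By (13), its expected increment is at least $\gamma\eta_t\sigma\theta$ whenever $Y_m^t\le\gamma\eta_t\sigma/\theta$. In all cases, a local step therefore satisfies

$$\mathbb E[Y_m^{t+1}-Y_m^t\mid\text{past}]\ge\gamma\eta_t\sigma\theta-\theta^2Y_m^t.$$

The sequence $\mathbb E\bar Y^t$ is nondecreasing, and $\theta^2T\le1$. Summing over $t$ gives

$$2\,\mathbb E\bar Y^T\ge B+2\beta\sum_t\eta_t.$$

Thus $\mathbb E\langle e,\bar x^T\rangle\ge B/2$, and (14) gives $\mathrm{Err}\ge\mu\gamma\sigma\theta B/4$.

For the group Lasso, restrict the construction to two coordinates of one group. For the nuclear norm, restrict it to two entries of one row or column. The proximal map preserves this plane, and on it the norm is Euclidean. The disk case of Lemma 4 then covers all large $T_0$. The remaining $T_0\ge1$ follow by decreasing the constant. ∎

### 6.2 Proof of Lemma 4

For a point $c_0\in C$ and a small $\rho>0$, define

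$$
C_\rho=\{v\in C:\|v-c_0\|\ge\rho\},\qquad D_\rho(x)=N(x)-\max_{v\in C_\rho}\langle x,v\rangle,\qquad\delta(\rho)=\max_{\|x\|=1}D_\rho(x).
$$

Thus $\delta(\rho)$ is the greatest depth of a cap of $C$ lying within distance $\rho$ of $c_0$. Put $q=10\sqrt d$, and fix any $\theta_0\in(0,\gamma/2]$.

**Step 1: there are $c_0$ and arbitrarily small $\rho$ such that**

$$0<\delta(\rho)\le\theta_0\rho\qquad\text{and}\qquad\delta(q\rho)\le q^3\delta(\rho).\tag{15}$$

Call a point of $C$ *farthest* if it maximizes the distance from some $p\in\mathbb R^d$. A point $v$ farthest from $-sx$, with $s>0$, satisfies $\langle x,v\rangle\ge N(x)-1/(2s)$. So $C$ is the closed convex hull of its farthest points, and there must be infinitely many of them.

Normal cones at distinct points have disjoint interiors. By a volume comparison, only finitely many contain a ball of radius $\theta_0/4$ centered on the unit sphere. Choose a farthest point $c_0$ whose normal cone contains no such ball.

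If $c_0$ is farthest from $p$, then $2\langle c_0-p,c_0-v\rangle\ge\|v-c_0\|^2$ for all $v\in C$. Hence $\delta(\rho)\ge\rho^2/(2\|c_0-p\|)$. If the second condition of (15) failed for all small $\rho$, then $\delta(\rho)=O(\rho^3)$ along a geometric sequence, a contradiction.

It remains to show that $\delta(\rho)\le\theta_0\rho$ for all small $\rho$. Suppose instead that $D_\rho(x_\rho)>\theta_0\rho$ for unit vectors $x_\rho$, along a sequence $\rho\to0$.

Let $c$ maximize $\langle x_\rho,\cdot\rangle$ on $C$, so that $\|c-c_0\|<\rho$. If $\|x-x_\rho\|\le\theta_0/2$, then $\langle x,c-v\rangle>0$ for every $v\in C$ with $\|v-c_0\|=\rho$. By convexity, all maximizers of $\langle x,\cdot\rangle$ lie within $\rho$ of $c_0$.

Now pass to a subsequence along which $x_\rho$ converges. The ball of radius $\theta_0/4$ around the limit lies in the normal cone at $c_0$, contrary to our choice.

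Fix a small $\rho$ satisfying (15). Set $\delta=\delta(\rho)$, $\theta=\delta/\rho$, $r=2\sqrt d\,\rho$ and $\epsilon=\mu^2/72$.

For the unit disk and any boundary point $c_0$, we have $\delta(\rho)=\rho^2/2$ for small $\rho$. So (15) holds for every small $\rho$, and $\theta=\rho/2$ takes every small value.

**Step 2: choosing the direction.** Let $e$ maximize the positively homogeneous function $J=D_\rho+\delta N/2$ on the unit sphere. Then $\delta\le J(e)\le3\delta/2$ and $D_\rho(e)\ge\delta/2$.

Call $u\in C$ *shallow* if $N(e)-\langle e,u\rangle\le\epsilon\delta$. Shallow points lie within $\rho$ of $c_0$. Since a maximizer of $\langle e,\cdot\rangle$ is shallow, we also have $N(e)-\langle e,c_0\rangle\le\rho$.

We claim that every normal $n$ to $C$ at a shallow point $u$ satisfies

$$\langle e,n\rangle\ge\frac\mu6\|n\|.\tag{16}$$

Take $\|n\|=1$ and $x=e+\mu n/6$. We have $\langle n,u-v\rangle\ge0$ for all $v\in C$, and $\langle n,u\rangle=N(n)\ge\mu$. Using $N(x)\ge\langle x,u\rangle$ and $\delta\le1$, we get

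$$D_\rho(x)\ge D_\rho(e)-\epsilon\delta,\qquad N(x)\ge N(e)-\epsilon+\mu^2/6.$$

Thus $J(x)\ge J(e)+\delta\mu^2/16\ge(1+\mu^2/24)J(e)$. By maximality of $e$, we have $\|x\|\ge1+\mu^2/24$. Squaring gives (16).

**Step 3: choosing the noise.** Let $\omega$ be uniform on the vectors $\pm re_i$, where $e_2,\dots,e_d$ is an orthonormal basis of $e^\perp$.

If some value of $\Pi(y+\omega)$ is not shallow, then the expectation in (13) is at least $\epsilon\delta/(2d)\ge\gamma\theta r$. So suppose that all these values are shallow. We show that the hypothesis of (13) then fails.

Put $w=y-c_0$. Given $v\in C_{q\rho}$, put $\tilde v=v-c_0$, and choose the value of $\omega$ that maximizes $\langle\omega,\tilde v\rangle$. Put $u=\Pi(y+\omega)$ and $\tilde u=u-c_0$. The projection inequality gives

$$\langle w,u-v\rangle\ge\langle\omega-\tilde u,\tilde v-\tilde u\rangle\ge\langle\omega,\tilde v\rangle-r\rho-\rho\|\tilde v\|.$$

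Since $u$ is shallow, $\langle e,u-v\rangle\ge-\rho$. Therefore

$$\langle e,u-v\rangle\ge|\langle e,u-v\rangle|-2\rho\ge|\langle e,\tilde v\rangle|-3\rho.$$

By the choice of $\omega$, we also have $\langle\omega,\tilde v\rangle+r|\langle e,\tilde v\rangle|\ge r\|\tilde v\|/\sqrt d=2\rho\|\tilde v\|$. Combining the three estimates,

$$\langle w+re,u-v\rangle\ge\rho\|\tilde v\|-4r\rho\ge r\rho.$$

As $v\in C_{q\rho}$ was arbitrary, $D_{q\rho}(w+re)\ge r\rho$. By (15), $\|w+re\|\ge r/(q^3\theta)$.

The vector $n=w+\omega-\tilde u$ is normal to $C$ at $u$, and it lies within $3r$ of $w+re$. By (16),

$$\langle e,w\rangle\ge\frac\mu6\Big(\frac r{q^3\theta}-3r\Big)-\rho\ge\frac{2\gamma r}\theta-r.$$

Hence $\langle e,y\rangle-N(e)\ge2\gamma r/\theta-3r/2$. This exceeds $\gamma r/\theta$, because $\theta\le\gamma/2$. ∎

## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 1

(a) Only the component in the plane spanned by $a$ and $a'$ moves. The first step has length at most $1$. Each later nontrivial step has length $\sqrt{1-\varrho^2}$ times the current norm of that component, and multiplies this norm by $\varrho$. Summing the geometric series gives the bound.

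(b) This is the familiar diagonal-dominance argument. A step of length $l$ decreases $\sum_a|\langle a,y\rangle|$ by at least $l/2$. The Gram matrix of $A$ has norm at most $3/2$, so this sum starts at no more than $\sqrt{3|A|/2}$.

(c) We use a standard potential for pairwise averaging. A step averages two coordinates $y_i,y_k$ and has length $|y_i-y_k|/\sqrt2$. By convexity, it decreases $\sum_{i'<k'}|y_{i'}-y_{k'}|$ by at least $|y_i-y_k|$. By the Cauchy–Schwarz inequality, this sum starts at no more than $d^{3/2}/\sqrt2$. ∎

### A.2 Proof of Proposition 2

For $\beta>0$, take $\lambda=\beta+\sigma+\zeta$, $F(x)=(\beta-\lambda)x$ and $x^0=B$. Then $x^\star=0$, and $\Phi(x)=\beta x$ for $x\ge0$.

If $\nu_0=\sigma/\sqrt K$, use identical clients with independent uniform noise $\pm\sigma$. Otherwise, use no noise, add $\zeta x$ to half of the client objectives, and subtract it from the rest. In both cases (2) becomes

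$$x^+=(x-\eta_t\beta-\eta_t\varepsilon^t)_+,$$

where $\varepsilon^t$ is the noise or the client's offset.

Let $\Gamma_r$ be the total step size of round $r$, and let $S_r=\sum_{r'\ge r}\Gamma_{r'}$. A client ends round $r$ at a point no smaller than $(-\sum_t\eta_t\varepsilon^t)_+-\beta\Gamma_r$, where the sum runs over that round. So the average has expectation at least $\nu_0\Gamma_r/4-\beta\Gamma_r$. In the noisy case this uses Khintchine's inequality and $\sum_t\eta_t^2\ge\Gamma_r^2/K$.

Each step lowers the expected average by at most $\eta_t\beta$. Hence, for every $r$,

$$\mathrm{Err}\ge\beta\max\{B-\beta S_0,\ \nu_0\Gamma_r/4-\beta S_r\}.$$

The best choice of $\beta$ gives

$$\mathrm{Err}\ge\max\Big\{\frac{B^2}{4S_0},\ \frac{\nu_0^2\Gamma_r^2}{64S_r}\Big\}\ge\frac{\nu_0B}{16}\cdot\frac{\Gamma_r}{\sqrt{S_0S_r}}.$$

For the round with the largest $\Gamma_r$, the last factor is at least $1/R$. For a constant schedule and the final round, it equals $1/\sqrt R$. ∎

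## References

[1] H. Yuan. *On Principled Local Optimization Methods for Federated Learning.* PhD thesis, Stanford University, 2022. arXiv:2401.13216.

[2] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

[3] H. Yuan, M. Zaheer, S. Reddi. Federated composite optimization. ICML, 2021.

[4] A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. AISTATS, 2020.

[5] B. Woodworth et al. Is Local SGD better than minibatch SGD? ICML, 2020.

[6] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[7] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

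[8] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. NeurIPS, 2021.

[9] M. Crawshaw, B. Woodworth, M. Liu. Local steps speed up Local GD for heterogeneous distributed logistic regression. ICLR, 2025.

[10] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. ICLR, 2020.

[11] A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from Local SGD to one-shot averaging. NeurIPS, 2021.

[12] P. Mangold et al. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS, 2025.

[13] J. Zhang, J. Hu, M. Johansson. Composite federated learning with heterogeneous data. arXiv:2309.01795, 2023.

[14] K. Huang, S. Pu, K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.

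[15] S. Dai, J. Pan, M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

[16] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 1991.

[17] P. Krejčí, A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Zeitschrift für Analysis und ihre Anwendungen* 20, 2001.

[18] R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications* 103, 1984.

[19] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. *Advances in Mathematics*, 2020.

[20] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.

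[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
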